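\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[small,compact]{titlesec}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\lfloor Tr\rfloor}
\begin{document}

\title{Convergence to derivatives of fractional Brownian motion:\\ growing orders and exact tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johansen and Nielsen (2022) proved that any fixed number of derivatives of the normalized fractional process, taken with respect to the memory parameter $d>1/2$, converge jointly to the derivatives of fractional Brownian motion. They assumed more than $\max\{2,1/H\}$ moments, where $H=d-1/2$. We keep their setting of short-memory linear processes with i.i.d.\ innovations, assume only a finite variance, and let the highest order $M_T$ grow with the sample size $T$. We show that the derivatives can be coupled to their Gaussian counterparts, with vanishing relative error in the uniform norm, only if $(H\log T-M_T)/\sqrt{\log T}\to\infty$ and the innovations satisfy an explicit tail condition. These two conditions are also sufficient when $\limsup M_T/\log T<H$, and they remain sufficient closer to the boundary under a regularity condition on $M_T$. For a fixed order we obtain a necessary and sufficient condition for weak convergence. With $q>\max\{2,1/H\}$ moments we find the largest $\kappa$ for which the order $\lfloor\kappa\log T\rfloor$ can always be reached.
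\end{abstract}

\section{Introduction}

Let $\pi_n(d)=d(d+1)\cdots(d+n-1)/n!$ be the coefficient of $z^n$ in $(1-z)^{-d}$. Let $\xi_t=\sum_jC_j\varepsilon_{t-j}$ be a $p$-dimensional linear process with i.i.d.\ innovations of mean zero and variance $\Sigma$. For a sample size $T$ and a memory parameter $d>1/2$, the normalized fractional process and the fractional Brownian motion (fBm) of Type~II are
\[
Z_t(d)=T^{1/2-d}\sum_{n=0}^{t-1}\pi_n(d)\xi_{t-n}\quad\text{and}\quad W(r;d)=\frac1{\Gamma(d)}\int_0^r(r-s)^{d-1}\dd W(s).
\]
Here $W$ is a Brownian motion with variance $C\Sigma C'$ and $C=\sum_jC_j$. We put $H=d-1/2$ and $L=\log T$, write $\D_d^m$ for the $m$th derivative in $d$, and write $\Rightarrow$ for weak convergence in the Skorokhod space on $[0,1]$.

The functional central limit theorem $Z_{\Tr}(d)\Rightarrow W(r;d)$ is due to Akonom and Gourieroux (1987) and Marinucci and Robinson (2000). Hualde (2012) extended it to coefficients with a logarithmic factor. Building on these papers, Johansen and Nielsen (2022, Theorem~2) proved that, for each fixed $M$,
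\begin{equation}\label{JN}
\D_d^mZ_{\Tr}(d)\Rightarrow\D_d^mW(r;d)\quad\text{jointly for }m=0,\dots,M.
\end{equation}
They assumed that $C$ and $\Sigma$ are nonsingular, that $\sum_j|j|\|C_j\|^2<\infty$, and that
\begin{equation}\label{moment}
E\|\varepsilon_0\|^q<\infty\quad\text{for some }q>\max\{2,1/H\}.
\end{equation}

The role of (\ref{moment}) has been studied for the undifferentiated process. Johansen and Nielsen (2012) showed that the exponent $1/H$ cannot be lowered. Wu and Shao (2006), who allowed nonlinear $\xi_t$, needed only two moments for $1<d<3/2$. They also noticed that, with a logarithmic factor in the coefficients, the largest innovation can destroy convergence at $q=1/H$. Konstantopoulos and Sakhanenko (2004) gave necessary and sufficient conditions for weighted sums of i.i.d.\ variables to converge to fBm of Type~I. For the closely related problem of Donsker's theorem in H\"older norms, the exact tail conditions were found by Ra\v{c}kauskas and Suquet (2004a,b). To our knowledge, the exact condition for (\ref{JN}) with $M\ge1$ has not been found, and orders that grow with $T$ have not been considered.

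We treat these two questions together. When the order grows there is no fixed limit, so we compare the two processes on one probability space. A \emph{coupling} is a choice, for each $T$, of a joint law for $\{\varepsilon_t\}$ and $W$. With $0^0=1$, define
\[
\mu_m=\Big(\frac m{eH}\Big)^m,\qquad\sigma_m=(m+1)^{1/4}\mu_m,\qquad\tau_m=(m+1)^{3/4}\mu_m .
\]
By Lemma~\ref{lem:gauss} below, $\D_d^mW(1;d)$ has root mean square of exact order $\sigma_m$, and the expected uniform norm of $\D_d^mW(\cdot\,;d)$ is of exact order $\tau_m$. Given non-negative integers $M_T$, we therefore ask for a coupling such that
\begin{equation}\label{U}
\max_{0\le m\le M_T}\ \sup_{0\le r\le1}\ \tau_m^{-1}\big\|\D_d^mZ_{\Tr}(d)-\D_d^mW(r;d)\big\|\overset{P}{\to}0 .
\end{equation}
For constant $M_T=M$, this implies (\ref{JN}).

The answer is expressed through the function
\[
\rho(\kappa)=H-\bar\kappa-\kappa\log(H/\bar\kappa),\qquad\bar\kappa=\max\{\kappa,d-1\},\qquad0\le\kappa\le H,
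\]
where $\rho(0)=\min\{H,1/2\}$. Under Assumptions~\ref{a1}--\ref{a2} below, which require only two moments, Theorem~\ref{thm:main} shows that (\ref{U}) forces
\begin{gather}
(HL-M_T)/\sqrt L\to\infty,\label{order}\\
TP\big(\|\varepsilon_0\|>\delta\,(M_T+1)^{3/4}\,T^{\rho(M_T/L)}\big)\to0\quad\text{for every }\delta>0.\label{tail}
\end{gather}
It also proves the converse for every sequence with $\limsup M_T/L<H$. For the remaining sequences it proves the converse when $M_T$ is regular or the innovations have light tails.

Two special cases may be compared directly with (\ref{JN}). For fixed $M$, finite variance is enough when $d>1$, and when $d\le1$ the necessary and sufficient condition is
\begin{equation}\label{fixedtail}
x^{1/H}(\log x)^{M/H}P(\|\varepsilon_0\|>x)\to0\quad\text{as }x\to\infty .
\end{equation}
This condition is of the type found by Ra\v{c}kauskas and Suquet. Under the original condition (\ref{moment}), the order can be as large as $\kappa_q\log T$, where $\rho(\kappa_q)=1/q$, and $\kappa_q$ cannot be increased.

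Section~\ref{sec:coef} gives bounds on the coefficients that are uniform in the order. In Section~\ref{sec:ms} we show that (\ref{order}) alone characterizes approximation in mean square. The main result and its corollaries are proved in Section~\ref{sec:main}. Section~\ref{sec:app} considers the product moments that arise in cointegration analysis, and Section~\ref{sec:end} concludes.

\section{The coefficients of $\D_d^mZ_t(d)$}\label{sec:coef}

We write
\[
X_{m,t}=\D_d^mZ_t(d)=\sum_{n=1}^ta_n\xi_{t+1-n},\qquad Y_m(r)=\D_d^mW(r;d)=\int_0^rk_m(r-s)\,\dd W(s),
\]
where
\[
a_n=\D_d^m\big(T^{1/2-d}\pi_{n-1}(d)\big)\quad(1\le n\le T),\qquad k_m(u)=\D_d^m\big(u^{d-1}/\Gamma(d)\big)\quad(0<u\le1).
\]
The formula for $Y_m$ is the one in Johansen and Nielsen (2022, Section~4). We suppress the dependence of $a_n$ on $m$ and $T$, set $a_n=0$ for all other $n$, and put $y_n=\log(T/n)$. The letters $K$ and $c$ denote positive constants that may change from line to line but never depend on $m$, $n$, $t$, or $T$. We write $\asymp$ when a ratio lies between two such constants. Vectors carry the Euclidean norm and matrices the operator norm.

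Both sets of coefficients will be compared with the envelope
\[
\phi_m(y)=e^{-(d-1)y}\max\{y,m/(4H)\}^m,\qquad\Phi_m(x)=\max_{0\le y\le x}\phi_m(y).
\]
The function $\log\phi_m$ is Lipschitz on $[0,\infty)$, uniformly in $m$. We use this without comment to compare sums with integrals. Moreover,
\begin{equation}\label{logder}
(\log\phi_m)'(y)=m/y-(d-1)\quad\text{for }y>m/(4H).
\end{equation}
For $m\le HL$ we define
\[
v_T(m)=T^{\rho(m/L)},\qquad b_T(m)=(m+1)^{3/4}v_T(m),
\]
and we abbreviate $v_T=v_T(M_T)$ and $b_T=b_T(M_T)$. The threshold in (\ref{tail}) is thus $\delta b_T$. Since $\rho'(\kappa)=-\log(H/\bar\kappa)$ and $\rho(H)=0$, the function $\rho$ is strictly decreasing and $\rho(\kappa)\asymp(H-\kappa)^2$. Hence (\ref{order}) holds if and only if $M_T\le HL$ eventually and $v_T\to\infty$.

\begin{lemma}\label{lem:env}
(i) $\phi_m(y)e^{-y/2}\le\mu_m$ and $\int_0^\infty\phi_m(y)^2e^{-y}\dd y\le K\sigma_m^2$.

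(ii) For $x\ge m/(2H)$, $\Phi_m(x)=\phi_m(y^*)$, where $y^*=x$ if $d\le1$ and $y^*=\min\{x,m/(d-1)\}$ if $d>1$. For positive $x\ge m/H$, $\Phi_m(x)e^{-x/2}=\mu_me^{-x\rho(m/x)}$. In particular,
\begin{equation}\label{maxweight}
T^{-1/2}\Phi_m(L)=\mu_m/v_T(m)=\tau_m/b_T(m)\quad\text{for }m\le HL.
\end{equation}

(iii) Fix $\beta>1$ and let $\gamma=\rho(H/\beta)/3$. For $x\ge\max\{1,\beta m/H\}$,
\[
\int_0^\infty\phi_m(y)e^{-(1/2-\gamma)\max\{x,y\}}\dd y\le K\mu_me^{-\gamma x}.
\]

(iv) $b_T(M)\le Kb_T(m)$ for $0\le m\le M\le HL$.
\end{lemma}

\begin{proof}
We have $\max_yy^me^{-Hy}=\mu_m$ and $(m/(4H))^m\le\mu_m$. By Stirling's formula, $\int_0^\infty y^{2m}e^{-2Hy}\dd y=(2m)!/(2H)^{2m+1}\asymp\sigma_m^2$. This gives (i).

Because $1-d\le1/2$,
\begin{equation}\label{flat}
\Phi_m\Big(\frac m{4H}\Big)\le\Big(\frac m{4H}\Big)^me^{m/(8H)}\le\Big(\frac{\sqrt e}2\Big)^m\phi_m\Big(\frac m{2H}\Big).
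\end{equation}
Together with (\ref{logder}), this locates the maximum in (ii). The identity follows by substitution, since $y^*=m/\bar\kappa$ for $\kappa=m/x$ when $m\ge1$; the case $m=0$ is immediate.

By (ii), the integrand in (iii) is at most $\mu_me^{-2\gamma\max\{x,y\}}$, which proves (iii).

If $m\ge M/2$, then (iv) follows from the monotonicity of $\rho$. If $m<M/2$, then
\[
\log\frac{v_T(m)}{v_T(M)}\ge L\Big(\rho\Big(\frac M{2L}\Big)-\rho\Big(\frac{3M}{4L}\Big)\Big)\ge cM,
\]
and $e^{cM}$ absorbs the factor $(M+1)^{3/4}$.
\end{proof}

\begin{lemma}\label{lem:coef}
(i) For $0<u\le1$ and $1\le n\le T$,
\begin{gather*}
|k_m(u)|+u|k_m'(u)|\le K\phi_m(\log(1/u)),\qquad|a_n|\le KT^{-1/2}\phi_m(y_n),\\
|T^{1/2}a_n-k_m(n/T)|\le K\phi_m(y_n)/n,
\end{gather*}
and $|a_{n+1}-a_n|\le KT^{-1/2}\phi_m(y_n)/n$ if $n<T$.

(ii) Uniformly for $y\ge\max\{1,m/(4H)\}$,
\[
k_m(e^{-y})=(-1)^m\phi_m(y)\big(1/\Gamma(d-m/y)+O(1/y)\big).
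\]

(iii) If $1\le N\le T$ and $y_N\ge m/(2H)$, then $\sum_{n\ge N}|a_{n+1}-a_n|\le KT^{-1/2}\Phi_m(y_N)$.
\end{lemma}

\begin{proof}
Put $R=4H$, and let $g$ be an entire function with $|g|\le G$ on $|z-d|\le2R$. Then $|g^{(j)}(d)|/j!\le G(2R)^{-j}$. With $(m)_j=m(m-1)\cdots(m-j+1)$, Leibniz's rule gives
\[
I_g(y):=\D_d^m\big(e^{-(d-1)y}g(d)\big)=e^{-(d-1)y}\sum_{j=0}^m(m)_j(-y)^{m-j}\frac{g^{(j)}(d)}{j!}.
\]
Since $(m)_jy^{m-j}\le R^j\max\{y,m/R\}^m$, we obtain
\begin{equation}\label{leib1}
|I_g(y)|\le2G\phi_m(y).
\end{equation}
Next, $(m)_j=m^j$ for $j\le1$, and $0\le m^j-(m)_j\le j^2m^{j-1}$ for every $j\ge2$. Comparison with the Taylor series of $g(d-m/y)$ yields
\begin{equation}\label{leib2}
I_g(y)=(-1)^m\phi_m(y)\big(g(d-m/y)+O(Gm/y^2)\big)\quad\text{for positive }y\ge m/R.
\end{equation}

Let $g_n(z)=n^{1-z}\pi_{n-1}(z)$. By Stirling's formula, $g_n(z)=1/\Gamma(z)+O(1/n)$ uniformly on compact subsets of $\mathbb C$. Since $\pi_n(z)-\pi_{n-1}(z)=(z-1)\pi_{n-1}(z)/n$, we have
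\begin{gather*}
k_m(e^{-y})=I_{1/\Gamma}(y),\qquad e^{-y}k_m'(e^{-y})=I_{(z-1)/\Gamma}(y),\\
T^{1/2}a_n=I_{g_n}(y_n),\qquad nT^{1/2}(a_{n+1}-a_n)=I_{(z-1)g_n}(y_n)\quad(n<T).
\end{gather*}
Parts (i) and (ii) now follow from (\ref{leib1}) and (\ref{leib2}).

For (iii), first take $n<T$ with $y_{n+1}\ge m/R$. By (\ref{leib2}) and (\ref{logder}),
\[
T^{1/2}|a_{n+1}-a_n|\le\frac Kn\phi_m(y_n)\Big(\Big|d-1-\frac m{y_n}\Big|+\frac m{y_n^2}\Big)\le K\int_{y_{n+1}}^{y_n}\Big(|\phi_m'(y)|+\phi_m(y)\frac m{y^2}\Big)\dd y.
\]
The function $\phi_m$ is unimodal on $[m/R,\infty)$, so these terms sum to at most $K\Phi_m(y_N)$. By (i), the other terms $T^{1/2}|a_{n+1}-a_n|$ sum to at most $K(m+1)\Phi_m(m/R)$. This is at most $K\Phi_m(y_N)$ by (\ref{flat}).
\end{proof}

\section{Approximation of $\D_d^mZ_{\Tr}(d)$ in mean square}\label{sec:ms}

The following two assumptions are in force in this section and the next.

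\begin{assumption}\label{a1}
$\xi_t=\sum_{j=-\infty}^\infty C_j\varepsilon_{t-j}$, where $n\sum_{|j|\ge n}\|C_j\|^2\to0$ as $n\to\infty$. The series $C=\sum_jC_j$ converges at both ends, and $C$ is nonsingular.
\end{assumption}

\begin{assumption}\label{a2}
The $\varepsilon_t$ are i.i.d.\ with mean zero and a finite, positive definite variance $\Sigma$.
\end{assumption}

The decay required in Assumption~\ref{a1} follows from $\sum_j|j|\|C_j\|^2<\infty$, so both assumptions are weaker than those used for (\ref{JN}). The $C_j$ need not be absolutely summable. We measure the size of the filter by
\[
\nu=\sup_{i\le j}\Big\|\sum_{k=i}^jC_k\Big\|+\sup_{n\ge1}\Big(n\sum_{|j|\ge n}\|C_j\|^2\Big)^{1/2},
\]
and let $\nu_J$ be the same quantity for the filter $C_j\I(|j|>J)$. Then $\nu<\infty$, and $\nu_J\to0$ as $J\to\infty$.

For a finitely supported real sequence $\alpha$ on $\mathbb Z$, let $V(\alpha)=\sum_n|\alpha_{n+1}-\alpha_n|$. If $\alpha$ is supported on $n\ge1$, we also put
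\[
V_i=V\big(\alpha_n\I(2^i\le n<2^{i+1})\big),\qquad\|\alpha\|_*^2=\sum_{i\ge0}2^iV_i^2 .
\]
Note that $\sum_n\alpha_n^2\le\|\alpha\|_*^2$.

\begin{lemma}\label{lem:filter}
Let $f_j=\sum_n\alpha_nC_{j-n}$, so that $\sum_n\alpha_n\xi_{t-n}=\sum_jf_j\varepsilon_{t-j}$. Then $\|f_j\|\le\nu V(\alpha)$. If $\alpha$ is supported on $n\ge1$, then, with an absolute constant $K$,
\[
\Big(\sum_j\|f_j\|^2\Big)^{1/2}\le K\nu\|\alpha\|_*,\qquad\Big(\sum_j\|f_j\|^4\Big)^{1/4}\le K\nu\sum_i2^{i/4}V_i.
\]
\end{lemma}

\begin{proof}
The first bound is summation by parts. Let $f^{(i)}$ be the part of $f$ that comes from $2^i\le n<2^{i+1}$, so that $\|f_j^{(i)}\|\le\nu V_i$. For $x\ge2^{i+2}$, Minkowski's inequality bounds the $\ell^2$ norm of $f^{(i)}$ over $|j|\ge x$ by $K\nu2^iV_ix^{-1/2}$. Hence its $\ell^2$ norm over $2^l\le|j|+1<2^{l+1}$ is at most $K\nu2^{i/2}V_i2^{-|i-l|/2}$ for every $l\ge0$. Young's convolution inequality gives the second bound. We also obtain
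\[
\sum_j\|f_j^{(i)}\|^4\le\nu^2V_i^2\sum_j\|f_j^{(i)}\|^2\le K\nu^42^iV_i^4,
\]
and the third bound follows by the triangle inequality.
\end{proof}

The coupling we use is elementary. It requires no strong approximation theorem.

\begin{lemma}\label{lem:coupling}
For each $\eta>0$ there are an integer $\ell$ and a joint construction of $\{\varepsilon_t\}$ and a two-sided Brownian motion $B$ with variance $\Sigma$, with the following properties. With $w_t=B(t)-B(t-1)$, the blocks $\{(\varepsilon_t,w_t):(k-1)\ell<t\le k\ell\}$ are independent. For every $t$ and every $\alpha$ supported on $n\ge1$,
\[
\Big(E\Big\|\sum_n\alpha_n(\xi_{t-n}-Cw_{t-n})\Big\|^2\Big)^{1/2}\le\eta\|\alpha\|_*+K_\eta V(\alpha).
\]
\end{lemma}

\begin{proof}
Let $\eta'>0$. The normalized sums of the $\varepsilon_t$ converge in law to $N(0,\Sigma)$ and have the same second moments as this limit. By Skorokhod representation, for large $\ell$ we can arrange that $E\|\sum_{t=1}^\ell\varepsilon_t-B(\ell)\|^2\le\eta'^2\ell$. We fill in the innovations and the Brownian path from their conditional laws, and repeat the construction independently on each block. Now write
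\[
\xi_t-Cw_t=\sum_{|j|>J}C_j(\varepsilon_{t-j}-\varepsilon_t)+\sum_{|j|\le J}C_j(\varepsilon_{t-j}-\varepsilon_t)+C(\varepsilon_t-w_t).
\]
By Lemma~\ref{lem:filter}, the first term contributes at most $K\nu_J\|\alpha\|_*$. The second contributes at most $K_JV(\alpha)$, because $\sum_n|\alpha_{n-j}-\alpha_n|\le|j|V(\alpha)$.

In the third term, replace the weights by their average on each block. The averaged weights contribute at most $K\eta'(\sum_n\alpha_n^2)^{1/2}$. The squared deviations from the averages sum to at most $\ell V(\alpha)^2$, so the deviations contribute at most $K\ell^{1/2}V(\alpha)$. It remains to take $J$ large and $\eta'$ small.
\end{proof}

In this construction we take $W(r)=T^{-1/2}CB(Tr)$. We shall apply the lemma to the weights $\alpha_n=a_{\max\{n,N\}}\I(1\le n\le t)$, where $1\le N,t\le T$. For $m\le M_T\le HL$, these satisfy
\begin{equation}\label{weights}
\|\alpha\|_*\le K\sigma_m,\qquad V(\alpha)\le K\sigma_m/v_T .
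\end{equation}
Indeed, Lemma~\ref{lem:coef}(i) gives $V_i\le KT^{-1/2}\phi_m(y_{\max\{2^i,N\}})$. By Lemma~\ref{lem:env}(i), the terms with $2^i<N$ add at most $K\mu_m^2$ to $\|\alpha\|_*^2$, and the others add at most $K\sigma_m^2$. The bound on $V(\alpha)$ follows from Lemma~\ref{lem:coef}(iii) and (\ref{maxweight}).

The next lemma collects what we need about the Gaussian processes. Its last part concerns the discretization error
\[
G_m(r)=\sum_{n=1}^{\Tr}a_nCw_{\Tr+1-n}-Y_m(r).
\]

\begin{lemma}\label{lem:gauss}
(i) Let $\beta$, $\gamma$, and $x$ be as in Lemma~\ref{lem:env}(iii), and let $\Lambda_W$ be the H\"older constant of $W$ on $[0,1]$ for the exponent $1/2-\gamma$. Then $\|Y_m(r)-Y_m(r')\|\le K\Lambda_W\mu_me^{-\gamma x}$ whenever $|r-r'|\le e^{-x}$.

(ii) Fix $A,A'>0$, let $m\to\infty$, and suppose that $\log(1/h)\le m/H+A\sqrt m$. Then the increments of $Y_m$ over intervals of length $h$ have mean square at least $c\sigma_m^2$. Given at least $e^{A'm}$ non-overlapping such intervals, one of the increments has norm at least $c\tau_m$, with probability tending to one.

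(iii) $E\|Y_m(1)\|^2\asymp\sigma_m^2$ and $E\sup_r\|Y_m(r)\|\asymp\tau_m$.

(iv) $\sup_rE\|G_m(r)\|^2\le K\sigma_m^2/v_T(m)^2$ for $m\le HL$. Under (\ref{order}),
\[
\max_{m\le M_T}\sup_r\tau_m^{-1}\|G_m(r)\|\overset{P}{\to}0.
\]
\end{lemma}

\begin{proof}
(i) Set $W=0$ on the negative axis. Since $\gamma<H$, integration by parts gives the continuous version
\begin{equation}\label{PWZ}
Y_m(r)=k_m(1)W(r)-\int_0^1\big(W(r)-W(r-u)\big)k_m'(u)\,\dd u.
\end{equation}
Such a representation was used for derivatives of Type~I fBm by Bisewski, D\c{e}bicki, and Rolski (2021). Changing $r$ to $r'$ changes $W(r)-W(r-u)$ by at most $2\Lambda_W\min\{u,e^{-x}\}^{1/2-\gamma}$. Also $|k_m(1)|\le K\int_0^1\phi_m(y)\dd y$. The claim follows from Lemmas~\ref{lem:coef}(i) and~\ref{lem:env}(iii).

(ii) For $A\sqrt m\le y-m/H\le(A+1)\sqrt m$ we have $y^me^{-Hy}\ge c\mu_m$ and $m/y\to H$. Lemma~\ref{lem:coef}(ii) therefore gives $\int_0^hk_m(u)^2\dd u\ge c\sigma_m^2$. Given $W$ up to time $r$, the first coordinate of $Y_m(r+h)-Y_m(r)$ is thus normal with variance at least $c\sigma_m^2$. For sufficiently small $c'$, the conditional probability that its absolute value exceeds $c'\tau_m=c'\sqrt{m+1}\,\sigma_m$ is at least $e^{-A'm/2}$. By successive conditioning, the probability that this occurs on none of the intervals is at most $\exp(-e^{A'm/2})$.

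(iii) For large $m$ the lower bounds follow from (ii), with $h=1$ and $h=e^{-m/H}$ respectively. For the finitely many other $m$ they hold because $k_m\not\equiv0$. Lemmas~\ref{lem:env}(i) and~\ref{lem:coef}(i) give $\sup_rE\|Y_m(r)\|^2\le K\sigma_m^2$. On a grid of mesh $e^{-x}$, with $x=1+2m/H$, the expected maximum is therefore at most $K\sigma_m\sqrt x\le K\tau_m$. Between grid points we apply (i).

(iv) We have $G_m(r)=\int_0^r(T^{1/2}a_n-k_m(u))\,\dd W(s)$, where $u=r-s$ and $n=\Tr+1-\lceil Ts\rceil$. Here $|n-Tu|\le1$. For $u\ge2/T$, Lemma~\ref{lem:coef}(i) bounds the integrand by $K\Phi_m(L)/(Tu)$. For $u<2/T$ we bound its two terms separately. This gives
\[
E\|G_m(r)\|^2\le KT^{-1}\Phi_m(L)^2+K\int_L^\infty e^{F(y)}\dd y,\qquad F(y)=2m\log y-2Hy.
\]
Since $F$ is concave and $L\ge m/H$, we have $F(L+y)-F(L)\le F(m/H+y)-F(m/H)$ for $y\ge0$. The integral is thus at most $Ke^{F(L)}\sigma_m^2/\mu_m^2$. Because $e^{F(L)}\le T^{-1}\Phi_m(L)^2$, the first claim follows from (\ref{maxweight}).

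By the Gaussian tail bound, with probability tending to one,
\[
\tau_m^{-1}\|G_m(j/T^2)\|\le K\sqrt{L/(m+1)}\,/\,v_T(m)\quad\text{for all }j\le T^2\text{ and }m\le M_T.
\]
The right-hand side is at most $K/v_T$ if $m\ge HL/2$, and at most $K\sqrt L\,T^{-\rho(H/2)}$ otherwise. Between these grid points only $Y_m$ varies, and we apply (i) with $\beta=2$ and $x=2L$.
\end{proof}

\begin{theorem}\label{thm:ms}
Let Assumptions~\ref{a1}--\ref{a2} hold and let $d>1/2$. There is a coupling such that
\[
\max_{m\le M_T}\sup_{0\le r\le1}\sigma_m^{-2}E\big\|\D_d^mZ_{\Tr}(d)-\D_d^mW(r;d)\big\|^2\to0
\]
if and only if (\ref{order}) holds.
\end{theorem}

\begin{proof}
Suppose that (\ref{order}) holds, so that $v_T\to\infty$. By Lemma~\ref{lem:coupling}, (\ref{weights}) with $N=1$, and Lemma~\ref{lem:gauss}(iv), the limit superior of the left-hand side is at most $K\eta^2$. We then let $\eta$ tend to zero sufficiently slowly with $T$.

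If (\ref{order}) fails, there is an $A>0$ such that, along a subsequence,
\begin{equation}\label{badm}
m=\lfloor HL-A\sqrt L\rfloor\le M_T.
\end{equation}
Lemma~\ref{lem:gauss}(ii) applies to this $m$ with $h=1/(2T)$. The process $X_{m,\Tr}$ is constant on each interval $[i/T,i/T+h]$. For any coupling, the mean squared error is therefore at least $c\sigma_m^2$ at one of the two endpoints.
\end{proof}

\section{Uniform approximation of $\D_d^mZ_{\Tr}(d)$}\label{sec:main}

To pass to the uniform norm we need a modulus of continuity for partial sums of truncated variables. It is essential that the truncation level enters without a logarithmic factor.

\begin{lemma}\label{lem:mod}
Let $\bar\xi_t=\sum_jC_j\bar\varepsilon_{t-j}$, where the $\bar\varepsilon_t$ are i.i.d.\ with mean zero, $\|\bar\varepsilon_t\|\le2z$, and $E\|\bar\varepsilon_t\|^2\le\operatorname{tr}\Sigma$. Let $\omega(n)$ be the maximum of $\|\sum_{t\in I}\bar\xi_t\|$ over intervals $I\subset\{1,\dots,T\}$ with at most $n$ points. For $0<\gamma<1/2$ and $\delta_0>0$ there is a constant $\Lambda$, depending only on $\gamma$, $\delta_0$, $\nu$, and $\Sigma$, such that
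\[
P\big(\omega(n)\le\Lambda(z+T^\gamma n^{1/2-\gamma})\text{ for all }n\le T\big)\ge1-\delta_0.
\]
\end{lemma}

\begin{proof}
The variable $R_n=\max_{k\le n}\|\sum_{t=1}^k\bar\xi_t\|$ is the norm of a sum of independent vectors $\Upsilon_s$, one for each innovation. They satisfy $\|\Upsilon_s\|\le g_s\|\bar\varepsilon_s\|$, where $g_s=\max_{k\le n}\|\sum_{t=1}^kC_{t-s}\|\le\nu$. By the Cauchy--Schwarz inequality,
\[
\sum_{|s|>2n}g_s^2\le n^2\sum_{|j|\ge n}\|C_j\|^2\le\nu^2n,
\]
so $\sum_sg_s^2\le Kn$.

We use the decomposition of Yurinskii (1974); see Ledoux and Talagrand (1991, Lemma~6.16). It writes $R_n-ER_n$ as a sum of martingale differences bounded in absolute value by $\|\Upsilon_s\|+E\|\Upsilon_s\|$. In our case the differences are at most $Kz$, and their conditional variances sum to at most $Kn$. In particular, $\operatorname{Var}R_n\le Kn$.

Let $R_n'$ be $R_n$ shifted by $n$ periods. Then
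\[
ER_{2n}\le E\Big\|\sum_{t=1}^n\bar\xi_t\Big\|+E\max\{R_n,R_n'\}\le K\sqrt n+ER_n+\tfrac12E|R_n-R_n'|\le ER_n+K\sqrt n.
\]
Iteration gives $ER_n\le K\sqrt n$.

By Freedman (1975, Theorem~1.6), a martingale that starts at zero, has increments bounded by $D$, and has total conditional variance at most $v$, exceeds $\lambda D$ with probability at most $(ev/(\lambda D^2))^\lambda$. Take $D=K(z+T^\gamma n^{1/2-\gamma})$. For sufficiently large $\lambda\ge1/\gamma$,
\[
P(R_n>ER_n+\lambda D)\le\big(K(n/T)^{2\gamma}/\lambda\big)^\lambda\le2^{-\lambda}(n/T)^2.
\]
We apply this to $\lceil T/n\rceil$ consecutive windows of length $n$, for each $n=2^i\le T$. The exceptional probabilities sum to at most $4\cdot2^{-\lambda}$. Since $ER_n\le KD$, and an interval with at most $2n$ points meets at most three windows, the lemma follows.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
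Let Assumptions~\ref{a1}--\ref{a2} hold, let $d>1/2$, and let $M_T$ be non-negative integers.

(i) If some coupling satisfies (\ref{U}), then (\ref{order}) and (\ref{tail}) hold.

(ii) If (\ref{order}) and (\ref{tail}) hold, then some coupling satisfies (\ref{U}), provided that at least one of the following is true:
\begin{itemize}
\item[(a)] $\limsup M_T/\log T<H$;
\item[(b)] $v_{T'}\le Kv_T$ for all $T\ge T'\ge T_0$, for some $K$ and $T_0$;
\item[(c)] $E\exp(c\|\varepsilon_0\|^{4/3})<\infty$ for some $c>0$.
\end{itemize}
\end{theorem}

Condition (b) asks that $v_T=T^{\rho(M_T/L)}$, which tends to infinity under (\ref{order}), be increasing up to a constant factor. It holds, for example, for $M_T=\lfloor HL-L^a\rfloor$ with $1/2<a<1$.

\medskip
\begin{proof}[Proof of (i)]
If (\ref{order}) fails, take $m$ as in (\ref{badm}) and apply Lemma~\ref{lem:gauss}(ii) to the $T$ intervals $[i/T,(i+1/2)/T]$. Since $X_{m,\Tr}$ is constant on each of them, (\ref{U}) fails. Thus (\ref{order}) holds.

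Suppose that (\ref{tail}) fails, and pass to a subsequence on which $TP(\|\varepsilon_0\|>\delta b_T)\ge c$. Because the variance is finite, $b_T=o(\sqrt T)$ on this subsequence. Let $m=M_T$, and let $y^*$ be as in Lemma~\ref{lem:env}(ii) with $x=L$. If $d>1$ then $m\to\infty$, since bounded $m$ gives $b_T\asymp\sqrt T$. In all cases, therefore, $y^*\to\infty$ and $m/y^*\le H$. For a large integer $A$ to be fixed below, put
\[
N=\lceil ATe^{-y^*}\rceil,\qquad\bar a=T^{-1/2}\phi_m(y_N).
\]
Then $A\le N=o(T)$, and $\bar a\ge c_A\tau_m/b_T$ by (\ref{maxweight}). We measure paths by the seminorm $|f|_N=\max\{\|f_t-f_{t'}\|:|t-t'|\le3N\}$.

\emph{The process has small oscillations.} We claim that
\begin{equation}\label{osc}
|X_m|_N=o_P(\tau_m).
\end{equation}
If $y^*=L$, then $N=A$ is fixed. Each jump of $X_{m,\Tr}$ is at most twice its uniform distance from the continuous process $Y_m$, so (\ref{osc}) follows from (\ref{U}). If $y^*=m/(d-1)$, then (\ref{osc}) follows from (\ref{U}) and Lemma~\ref{lem:gauss}(i), with $1<\beta<H/(d-1)$ and $x=\log(T/(3N))$.

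\emph{A single innovation produces an oscillation.} For large $T$ and $N/2\le n\le3N$, we have $m/y_n\le H+\min\{H,1/4\}$. If $A$ is large enough, Lemma~\ref{lem:coef} gives, with constants independent of $A$,
\[
c\bar a\le(-1)^ma_n\le K\bar a\quad(N/2\le n\le3N),\qquad\sum_{n\ge N}|a_{n+1}-a_n|\le K\bar a.
\]
For the last bound we used $\Phi_m(y_N)=\phi_m(y_N)$. By (\ref{logder}), $(\log\phi_m)'\le3/4$ on $[y_N,\infty)$, and hence
\[
\sum_{n\le N}|a_n|\le K\bar a\sum_{n=1}^N(N/n)^{3/4}\le KN\bar a.
\]
Let $\alpha_n=N^{-1}\sum_{k=0}^{N-1}a_{n+k}$. Then $\alpha_n=0$ for $n\le-N$, and $\alpha_{n+1}-\alpha_n=(a_{n+N}-a_n)/N$. The bounds just obtained give
\[
V(\alpha)\le K\bar a,\qquad|\alpha_N|\ge c\bar a,\qquad|\alpha_{N-j}-\alpha_N|\le K\bar a|j|/N\quad(|j|\le N/2).
\]

Now $N^{-1}\sum_{k=0}^{N-1}X_{m,t+k}=\sum_{i\ge1}\alpha_{t+1-i}\xi_i$. For $T/3\le s\le2T/3$, subtract this average at $t=s-1-2N$ from its value at $t=s-1+N$. The coefficient of $\varepsilon_s$ in the difference is
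\[
F_s=\sum_{j>-s}(\alpha_{N-j}-\alpha_{-2N-j})C_j.
\]
We split the sum at $|j|=J\le N/2$ and apply the first bound of Lemma~\ref{lem:filter} to the terms with $|j|>J$. This gives
\[
\|F_s-\alpha_NC\|\le K\bar a(\nu_J+K_J/N).
\]
Fix $J$ large and then $A$ large. Since $C$ is nonsingular, we obtain $\|F_sx\|\ge c\bar a\|x\|$ for all $x\in\mathbb R^p$. A difference of two such averages is bounded by the seminorm. Thus an innovation with value $x$ at time $s$ contributes to $X_m$ a path of seminorm at least $c\bar a\|x\|$.

\emph{Conclusion.} Let $X_m'$ be built from an independent copy $\{\varepsilon_t'\}$. L\'evy's inequality states that $P(\max_s|\Upsilon_s|>x)\le2P(|\sum_s\Upsilon_s|>x)$ for independent symmetric vectors and any seminorm (Ledoux and Talagrand, 1991, Proposition~2.3). Applying it to $X_m-X_m'$ and using (\ref{osc}), we find
\[
\max_{T/3\le s\le2T/3}\|\varepsilon_s-\varepsilon_s'\|=o_P(b_T).
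\]
Hence $TP(\|\varepsilon_0-\varepsilon_0'\|>\delta b_T/2)\to0$. Since $P(\|\varepsilon_0'\|\le\delta b_T/2)\to1$, this implies $TP(\|\varepsilon_0\|>\delta b_T)\to0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\delta_0>0$. We show that, for the coupling of Lemma~\ref{lem:coupling} with a suitable $\eta$, the left-hand side of (\ref{U}) exceeds $3\delta_0$ with probability at most $3\delta_0+o(1)$. The result then follows by letting $\delta_0$ tend to zero sufficiently slowly.

\emph{Step 1: truncation.} By (\ref{tail}) there are $\delta_T\to0$, with $\delta_T\ge L^{-1/8}$, such that $z_T=\delta_Tb_T$ satisfies $TP(\|\varepsilon_0\|>z_T)\to0$. Lemma~\ref{lem:env}(iv) gives $b_T\ge cL^{3/4}$, so also $TP(\|w_0\|>z_T)\to0$. Let $\bar\varepsilon_t$ be $\varepsilon_t\I(\|\varepsilon_t\|\le z_T)$ minus its mean. Define $\bar w_t$ in the same way, and put $\bar\xi_t=\sum_jC_j\bar\varepsilon_{t-j}$. The subtracted means are $o(T^{-1/2})$ by the Cauchy--Schwarz inequality.

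With probability tending to one, no innovation with $|s|\le2T$ is truncated. These innovations then contribute at most $\nu\cdot o(T^{-1/2})$ to each $\xi_t-\bar\xi_t$. For $1\le t\le T$, the other innovations contribute a mean square of at most $K\sum_{|j|\ge T}\|C_j\|^2=o(1/T)$. Hence $\sum_{t=1}^T\|\xi_t-\bar\xi_t\|^2=o_P(1)$, and the same holds for $w_t-\bar w_t$.

Since $\sum_na_n^2\le K\sigma_m^2$, the truncation changes the weighted sums by $o_P(1)\sigma_m$, uniformly in $m$ and $t$. By Lemma~\ref{lem:gauss}(iv), it remains to bound $\sum_{n=1}^ta_n\zeta_{t+1-n}$, where $\zeta_t=\bar\xi_t-C\bar w_t$.

\emph{Step 2: short and long lags.} Fix $\theta\in[3/4,1)$ with $(1-\theta)H\le1/12$. Call an order $m\le M_T$ \emph{low} if $m\le\theta HL$, and \emph{high} otherwise. Under (a), we take $\theta$ so close to one that there are no high orders for large $T$. Fix $1<\beta<\beta'$ with $\beta'\theta\le1$ and $\beta'(d-1)<H$, and let $\gamma=\rho(H/\beta)/3$. For a constant $A\ge1$ to be chosen in Step~3, let
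\[
N=\lfloor Te^{-A-\beta m/H}\rfloor\ \text{ for low }m,\qquad N=\lceil L^3\rceil\ \text{ for high }m.
\]
For low $m$ and large $T$, we have $A\le y_N-\beta m/H\le A+1$.

Let $S_t=\sum_{i=1}^t\zeta_i$, with $S_t=0$ for $t\le0$. Summation by parts gives $\sum_{n=1}^ta_n\zeta_{t+1-n}=Q_{1t}+Q_{2t}$, where
\begin{align*}
Q_{1t}&=\sum_{n=1}^{N-1}(a_n-a_{n+1})(S_t-S_{t-n})=\sum_{n=1}^{\min\{t,N-1\}}(a_n-a_N)\zeta_{t+1-n},\\
Q_{2t}&=\sum_{n=N}^T(a_n-a_{n+1})(S_t-S_{t-n})=\sum_{n=1}^ta_{\max\{n,N\}}\zeta_{t+1-n}.
\end{align*}
We claim that, for all $m\le M_T$,
\begin{equation}\label{longV}
\sum_{n\ge N}|a_{n+1}-a_n|\le\frac{K_A\tau_m}{(m+1)b_T}.
\end{equation}

For low $m$, (\ref{logder}) gives $(\log\phi_m)'\ge H/\beta'-(d-1)>0$ between $m/(4H)$ and $\beta'm/H\le L$. Thus
\[
\Phi_m(y_N)\le K_A\phi_m(\beta m/H)\le K_Ae^{-cm}\Phi_m(L).
\]
Now (\ref{longV}) follows from Lemma~\ref{lem:coef}(iii), (\ref{maxweight}), and Lemma~\ref{lem:env}(iv).

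For high $m$, we have $(\log\phi_m)'\ge\theta H-(d-1)\ge5/12$ between $m/(4H)$ and $L$. Hence
\begin{equation}\label{decay}
T^{-1/2}\Phi_m(y_n)\le Kn^{-5/12}\tau_m/b_T\quad\text{for }n\le N.
\end{equation}
Taking $n=N$ gives (\ref{longV}) in this case too.

\emph{Step 3: short lags, low orders.} Apply Lemma~\ref{lem:mod} to $\bar\xi_t$ and to $C\bar w_t$. With probability at least $1-2\delta_0$, the modulus $\omega$ of $\zeta$ satisfies $\omega(n)\le\Lambda(z_T+T^\gamma n^{1/2-\gamma})$ for all $n\le T$. Here $\Lambda$ depends on neither $A$ nor $\eta$. On this event, for all low $m$,
\begin{align}
\max_t\|Q_{1t}\|+\max_{|t-t'|\le N}\|Q_{2t}-Q_{2t'}\|&\le2\sum_{n=1}^T|a_n-a_{n+1}|\,\omega(\min\{n,N\})\notag\\
&\le K\Lambda(\delta_T+e^{-\gamma A})\tau_m.\label{short}
\end{align}
For the term containing $z_T$ we used $V(a)\le K\tau_m/b_T$, which follows from Lemma~\ref{lem:coef}(iii), (\ref{maxweight}), and Lemma~\ref{lem:env}(iv). For the other term we used Lemma~\ref{lem:coef}(i) and Lemma~\ref{lem:env}(iii) with $x=y_N$. We fix $A$ so that (\ref{short}) is at most $\delta_0\tau_m$ for large $T$.

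\emph{Step 4: short lags, high orders.} This step is needed only under (b) or (c). We first show that the Orlicz norms of $\|\bar\varepsilon_0\|$ and $\|\bar w_0\|$, for the function $\exp(x^{4/3})-1$, are at most some $\chi_T=o(v_T)$. Since $v_T\to\infty$, this is clear for $\bar w_0$, and it is clear for $\bar\varepsilon_0$ under (c).

Under (b), there is a $K_1$ with $b_{T'}\le K_1v_T(\log T')^{3/4}$ for all sufficiently large $T'\le T$. Given $\delta>0$, condition (\ref{tail}) yields a $T_\delta$ such that
\[
P\big(\|\varepsilon_0\|\I(\|\varepsilon_0\|\le z_T)>K_1\delta v_T(\log T')^{3/4}\big)\le1/T'\quad\text{for }T_\delta\le T'\le T.
\]
For large $T$ this extends to $2\le T'<T_\delta$ because $v_T\to\infty$, and to $T'>T$ because $z_T\le\delta b_T$. The Orlicz norm is therefore at most $K\delta v_T$, and $\delta$ is arbitrary.

A centered real variable $U$ with Orlicz norm at most $\chi$ satisfies
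\[
\log Ee^{\lambda U}\le K(\lambda^2\chi^2+\lambda^4\chi^4).
\]
For $|\lambda|\chi\le1$ this follows by Taylor expansion, and otherwise from $\lambda U\le|U/\chi|^{4/3}+(\lambda\chi)^4$.

We treat the parts of $Q_{1t}$ coming from $\bar\xi$ and from $C\bar w$ separately. By (\ref{decay}) and Lemma~\ref{lem:coef}(i), their weights satisfy $V_i\le K2^{-5i/12}\tau_m/b_T$, and $V_i=0$ for $2^i\ge N$. Lemma~\ref{lem:filter} gives
\[
\sum_j\|f_j\|^2\le KL^{1/2}(\tau_m/b_T)^2,\qquad\sum_j\|f_j\|^4\le K(\tau_m/b_T)^4.
\]
Let $\lambda=L^{1/4}b_T/(\chi_T\tau_m)$. The logarithmic moment generating function of each coordinate of either part is then at most $KL$ at $\pm\lambda$. Hence $P(\|Q_{1t}\|>KL/\lambda)\le T^{-2}$ for a suitable $K$.

When high orders exist, $b_T\ge cL^{3/4}v_T$, so $L/\lambda\le K\tau_m\chi_T/v_T$. A union bound over $t\le T$ and the high orders shows that the maximum of $\|Q_{1t}\|/\tau_m$ over these indices is $o_P(1)$.

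\emph{Step 5: long lags.} By Steps 3 and 4, it remains to bound $Q_{2t}$ at the multiples of $N$ when $m$ is low, and at all $t\le T$ when $m$ is high. In either case there are at most $e^{K_A(m+1)}$ such points.

The variances of $\varepsilon_0-\bar\varepsilon_0$ and $w_0-\bar w_0$ tend to zero. Lemmas~\ref{lem:filter} and~\ref{lem:coupling}, together with (\ref{weights}), therefore give $E\|Q_{2t}\|^2\le K\eta^2\sigma_m^2$ for large $T$, uniformly in $m$ and $t$.

Grouping the innovations by blocks writes $Q_{2t}$ as a sum of independent centered terms. By Lemma~\ref{lem:filter} and (\ref{longV}), each term has norm at most $K_A\ell\delta_T\tau_m/(m+1)$. Since $\tau_m^2=(m+1)\sigma_m^2$, Bernstein's inequality, applied to each coordinate, gives
\[
P(\|Q_{2t}\|>\delta_0\tau_m)\le2p\exp\Big(-\frac{c\,\delta_0^2(m+1)}{\eta^2+K_A\ell\delta_T\delta_0}\Big).
\]
The constant $A$ was fixed independently of $\eta$. We may therefore choose $\eta$ so small that, for large $T$, these probabilities sum to at most $\delta_0$ over all the points and all $m$. Adding the errors from Steps 1, 3, 4, and 5 completes the proof.
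\end{proof}

The first corollary gives the exact condition for (\ref{JN}).

\begin{corollary}\label{cor:fixed}
Let Assumptions~\ref{a1}--\ref{a2} hold and fix $M\ge0$. If $d>1$, then (\ref{JN}) holds. If $1/2<d\le1$, the following are equivalent:
\begin{itemize}
\item[(i)] the joint convergence (\ref{JN});
\item[(ii)] the convergence in (\ref{JN}) for $m=M$ alone;
\item[(iii)] the tail condition (\ref{fixedtail}).
\end{itemize}
If (\ref{JN}) holds at $d=d_0$, then for every $d_1>d_0$ it holds for the processes indexed by $(r,d)\in[0,1]\times[d_0,d_1]$, in the uniform topology.
\end{corollary}

\begin{proof}
For $d>1$ we have $b_T\asymp\sqrt T$, so (\ref{tail}) follows from finite variance. For $d\le1$ we have $b_T\asymp T^HL^{-M}$, so (\ref{tail}) is equivalent to (\ref{fixedtail}). Sufficiency is thus case (a) of Theorem~\ref{thm:main}(ii). If $d\le1$ and (ii) holds, the largest jump of $X_{M,\Tr}$ is $o_P(1)$, because the limit is continuous. This gives (\ref{osc}), which is all that was used to deduce (\ref{tail}).

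We turn to the last claim. For $m\le M$, the proof of Lemma~\ref{lem:coef} is uniform in $d\in[d_0,d_1]$, and the envelope at $d$ is at most $K$ times the envelope at $d_0$. Truncate as in Step~1 for $d_0$; the error is $o_P(1)$ uniformly in $d$. Decompose as in Step~2, now with $\zeta_t=\bar\xi_t$ and $N=\lfloor Te^{-A}\rfloor$. For large $A$, the bound (\ref{short}) on $Q_{1t}$ holds uniformly in $d$. Likewise, the part of (\ref{PWZ}) with $u<e^{-A}$ is uniformly at most $K\Lambda_We^{-\gamma A}$.

By the case $d=1$, $M=0$, and by Step~1, $T^{-1/2}S_{\Tr}\Rightarrow W(r)$. By (\ref{leib1}), $T^{1/2}a_T\to k_m(1)$ and $T^{3/2}(a_{n+1}-a_n)-k_m'(n/T)\to0$, uniformly in $d$ and $N\le n<T$. The Riemann sum $Q_{2,\Tr}$ therefore converges weakly to the remaining part of (\ref{PWZ}), jointly in $m$ and uniformly in $(r,d)$. It remains to let $A\to\infty$.
\end{proof}

For example, let $d<1$ and $P(\|\varepsilon_0\|>x)\sim x^{-1/H}(\log x)^{-a}$. Then exactly the derivatives of order $m<aH$ converge. In particular, convergence of the process does not imply convergence of its first derivative.

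The second corollary shows how many derivatives are available under standard moment conditions.

\begin{corollary}\label{cor:grow}
Let Assumptions~\ref{a1}--\ref{a2} hold and let $d>1/2$.

(i) Assume (\ref{moment}), and let $\kappa_q\in(0,H)$ solve $\rho(\kappa_q)=1/q$. Then some coupling satisfies (\ref{U}) with $M_T=\lfloor\kappa_q\log T\rfloor$. For each $\kappa>\kappa_q$ there are innovations with $q$ finite moments for which no coupling satisfies (\ref{U}) with $M_T=\lfloor\kappa\log T\rfloor$.

(ii) If $E\exp(c\|\varepsilon_0\|^{4/3})<\infty$ for some $c>0$, then some coupling satisfies (\ref{U}) if and only if (\ref{order}) holds. The exponent $4/3$ cannot be lowered.
\end{corollary}

\begin{proof}
(i) For $M_T=\lfloor\kappa_qL\rfloor$ we have $b_T\ge T^{1/q}$, so (\ref{moment}) implies (\ref{tail}). For $\kappa_q<\kappa<H$ we have $b_T=T^{\rho(\kappa)+o(1)}$, so (\ref{tail}) fails for Pareto tails with index in $(q,1/\rho(\kappa))$. For $\kappa\ge H$, (\ref{order}) fails.

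(ii) Under (\ref{order}), $b_T/L^{3/4}\to\infty$. The exponential moment then implies (\ref{tail}), and case (c) of Theorem~\ref{thm:main}(ii) applies. The sequence $M_T=\lfloor HL-\sqrt{L\log\log L}\rfloor$ satisfies (\ref{order}) and has $b_T=L^{3/4+o(1)}$. For this sequence, (\ref{tail}) fails whenever $P(\|\varepsilon_0\|>x)=\exp(-x^a)$ with $a<4/3$.
\end{proof}

\section{Application to product moments in cointegration analysis}\label{sec:app}

Johansen and Nielsen (2022, Section~5) apply (\ref{JN}) to the scores of the multifractional vector autoregressive model. There $\xi_t=C\varepsilon_t$ for a fixed matrix $C$, and the scores are built from product moments of $\varepsilon_t$ with the fractional process and its first derivative. Corollary~\ref{cor:fixed} shows that, for $d\le1$, the paths of these two processes converge exactly when (\ref{fixedtail}) holds with $M=1$. Product moments need less, as the following standard approximation argument shows.

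Suppose that $\xi_t=C\varepsilon_t$, that Assumption~\ref{a2} holds, and that $d>1/2$. Let $W=CB$, where $B$ is a Brownian motion with variance $\Sigma$. For fixed $M$, and jointly for $m,m'\le M$,
\begin{equation}\label{prod}
T^{-1/2}\sum_{t=1}^TX_{m,t-1}\varepsilon_t'\overset{D}{\to}\int_0^1Y_m\,\dd B',\qquad T^{-1}\sum_{t=1}^TX_{m,t}X_{m',t}'\overset{D}{\to}\int_0^1Y_mY_{m'}'\,\dd r,
\end{equation}
where primes on vectors denote transposition.

To see this, let $0<\eta<1$ and choose $f_m\in C^1[0,1]$ within $\eta$ of $k_m$ in $L^2[0,1]$. The proof of Lemma~\ref{lem:gauss}(iv) shows that $T^{1/2}a_{\lceil Tu\rceil}\to k_m(u)$ in $L^2[0,1]$. Replace $a_n$ by $T^{-1/2}f_m(n/T)$ and $k_m$ by $f_m$. By orthogonality and the Cauchy--Schwarz inequality, this changes each expression in (\ref{prod}) by at most $K\eta+o(1)$ in $L^1$.

After the replacement, summation by parts and Donsker's theorem give joint weak convergence of the integrands and the martingale $T^{-1/2}\sum_{t\le Tr}\varepsilon_t$. By Kurtz and Protter (1991, Theorem~2.2), joint convergence of adapted integrands and $L^2$-bounded martingale integrators extends to their stochastic integrals. Letting $\eta\to0$ gives (\ref{prod}). Thus the product moments have their usual limits even when (\ref{fixedtail}) fails.

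\section{Concluding remarks}\label{sec:end}

The two conditions in Theorem~\ref{thm:main} have different origins. The variance of the $m$th derivative of fBm comes mainly from time scales $\exp(-m/H+O(\sqrt m))$, and (\ref{order}) requires these to be coarser than the sampling interval $1/T$. Condition (\ref{tail}) requires the effect of each single innovation to be small compared with the uniform norm of the Gaussian process.

One case is left open. We have not proved that (\ref{order}) and (\ref{tail}) are sufficient when (a), (b), and (c) all fail, that is, when $M_T/\log T$ approaches $H$ irregularly and the innovations lack the exponential moment in (c). We also give no rates of convergence. These would require quantitative versions of Assumptions~\ref{a1}--\ref{a2}.

\section*{References}

\begin{enumerate}
\setlength{\itemsep}{1pt}\setlength{\parskip}{0pt}
\item Akonom, J., and Gourieroux, C.\ (1987). A functional central limit theorem for fractional processes. Technical report 8801, Paris: CEPREMAP.
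\item Bisewski, K., D\c{e}bicki, K., and Rolski, T.\ (2021). Derivatives of sup-functionals of fractional Brownian motion evaluated at $H=1/2$. arXiv:2110.08788.
\item Freedman, D.A.\ (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.
\item Hualde, J.\ (2012). Weak convergence to a modified fractional Brownian motion. \emph{Journal of Time Series Analysis} 33, 519--529.
\item Johansen, S., and Nielsen, M.\O.\ (2012). A necessary moment condition for the fractional functional central limit theorem. \emph{Econometric Theory} 28, 671--679.
\item Johansen, S., and Nielsen, M.\O.\ (2022). Weak convergence to derivatives of fractional Brownian motion. arXiv preprint, August 2022.
\item Konstantopoulos, T., and Sakhanenko, A.\ (2004). Convergence and convergence rate to fractional Brownian motion for weighted random sums. \emph{Siberian Electronic Mathematical Reports} 1, 47--63.
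\item Kurtz, T.G., and Protter, P.\ (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19, 1035--1070.
\item Ledoux, M., and Talagrand, M.\ (1991). \emph{Probability in Banach Spaces}. Berlin: Springer.
\item Marinucci, D., and Robinson, P.M.\ (2000). Weak convergence of multivariate fractional processes. \emph{Stochastic Processes and their Applications} 86, 103--120.
\item Ra\v{c}kauskas, A., and Suquet, C.\ (2004a). Necessary and sufficient condition for the Lamperti invariance principle. \emph{Theory of Probability and Mathematical Statistics} 68, 127--137.
\item Ra\v{c}kauskas, A., and Suquet, C.\ (2004b). Necessary and sufficient condition for the functional central limit theorem in H\"older spaces. \emph{Journal of Theoretical Probability} 17, 221--243.
\item Wu, W.B., and Shao, X.\ (2006). Invariance principles for fractionally integrated nonlinear processes. \emph{IMS Lecture Notes--Monograph Series} 50, 20--30.
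\item Yurinskii, V.V.\ (1974). Exponential bounds for large deviations. \emph{Theory of Probability and Its Applications} 19, 154--155.
\end{enumerate}

\end{document}
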